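# The capacity of inverse reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of an expert's actions in unvisited states by fitting a reward with $k$ features and planning in a known model with $S$ states. The number of examples this requires is commonly expected to depend on $k$ rather than on $S$. We show that the answer depends on the dynamics. If the transition matrix is deterministic up to a term of rank $m$, the logarithm of the number of policies that can be optimal is $\Theta((k+m)\log^2 S)$ in the worst case, for $k+m\le S^{0.9}$. The same quantity is the VC dimension and the logarithm of the number of local minima of the bootstrapped maximum margin loss. Under the exponential time hypothesis, it is also the logarithm of the time needed to find a consistent reward. For general dynamics, all of these are $\Theta(S)$ with only two features and two actions. In contrast, randomly perturbed features give polynomially many optimal policies for fixed $k$, whatever the dynamics.

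*Keywords:* Imitation learning; Inverse reinforcement learning; Bootstrapping; VC dimension; Smoothed analysis

## 1. Introduction

Inverse reinforcement learning rests on the idea that a reward function is a short description of a behavior [17]. A learner fits a few weights to the observed actions, and a planner supplies the actions everywhere else. Abbeel and Ng [1] showed that matching empirical feature counts recovers the expert's *value* from a number of trajectories that does not depend on the number of states. That guarantee does not cover the expert's *actions*, nor the policy of an arbitrary reward that explains the examples.

Boularias and Chaib-draa [6] built a method on this second kind of generalization. Their bootstrapping completes the demonstrated part of the policy by planning with a hypothesized reward. It performed well with very few examples, but it has no generalization bound and its loss is not convex. They bounded the number of local minima by the number of completions of the expert's policy, and called for further theory.

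Later results do not settle these questions. Bounds for behavior cloning take the size of the policy class as given [10]. Bounds in terms of the reward class are known when the observed decision maximizes an explicit score [9,13], and for entropy-regularized learning [19]. An action in a Markov decision process, however, maximizes an optimal value function, which is nonlinear in the weights and depends on decisions that were never observed.

In this paper, we determine the *capacity* of the method, defined as the logarithm of the number of policies obtained as the weights vary. The worst-case values for two actions are as follows.

| Setting | Capacity |
|---|---|
| Deterministic up to noise of rank $m$, with $k\ge2$ and $k+m\le S^{0.9}$ | $\Theta((k+m)\log^2S)$ |
| Every action either succeeds or leaves the state unchanged | $O(k\log^3S)$ |
| Two successors per action, two indicator features | $\Theta(S)$ |
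| Any dynamics, independent features of density at most $\varphi$ | $O(k\log(k\varphi S/(1-\gamma)))$ in expectation |

Thus one dimension of noise costs as much as one feature, up to a constant factor. We prove matching lower bounds for the number of examples, the number of local minima and the running time. In particular, finding a consistent reward with two features is NP-complete. In deterministic models it takes time $S^{\Theta(\log S)}$, assuming the exponential time hypothesis.

The closest earlier work concerns parametric shortest paths. With one parameter, Gusfield [11] proved an upper bound of $S^{O(\log S)}$ on the number of optimal paths. Carstensen [8] matched it, with a proof later simplified by Mulmuley and Shah [14]. Barth et al. [2] treated several parameters. Our deterministic count combines Gusfield's halving of paths with the layerwise partitions used for neural networks [3], and we claim no priority for that count alone. Lemma 1 is a version of Carstensen's construction, arranged to allow bit extraction as in [3]. The contributions are the treatment of stochastic dynamics and the tight statistical and computational consequences.

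Sections 2 and 3 give the definitions and explain what the capacity controls. Section 4 analyzes a small example. Sections 5 and 6 contain the upper and lower bounds, and Section 7 treats perturbed features. We end with a discussion of the limits of these results.

## 2. Background

A Markov decision process (MDP) has $S\ge2$ states, at most $A\le S$ actions per state, a transition matrix $T$, an initial distribution $\alpha$ and a discount factor $\gamma\in(0,1)$. The rows of $T$ are indexed by state–action pairs. Each pair has a feature vector $f(s,a)\in\mathbb R^k$, and weights $w$ define the reward $w\cdot f(s,a)$. The optimal values are the unique solution of

$$Q_w(s,a)=w\cdot f(s,a)+\gamma\sum_{s'}T(s,a,s')V_w(s'),\qquad V_w(s)=\max_aQ_w(s,a).\tag{1}$$

The policy $\pi_w$ selects the first maximizing action in a fixed order. We write $\Pi=\{\pi_w:w\in\mathbb R^k\}$ and call $\log_2|\Pi|$ the *capacity*.

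A set of states with two actions each is *shattered* if every assignment of actions to them is uniquely optimal for some $w$. The VC dimension is the largest size of a shattered set. It is at most the capacity.

## 3. Bootstrapped apprenticeship learning

### 3.1. Overview

The learner knows the dynamics and the features. It receives $M$ independent trajectories of length $H\in\{1,2,\dots,\infty\}$ from an expert $\pi^E\in\Pi$. The *error* of a policy is the probability that it disagrees with the expert somewhere on a fresh trajectory. Weights $w$ are *consistent* if $\pi_w$ takes every demonstrated action.

Let $\mathcal G$ be the set of discounted occupancy measures and $F$ the feature matrix. The *restricted MDP* is obtained by deleting, in every demonstrated state, the actions that the expert did not take. Let $\mathcal G_E$ and $\Pi_E$ be its occupancy measures and its policy class. Let $l$ equal one on the deleted pairs and zero elsewhere. The bootstrapped version [6] of maximum margin planning [18] minimizes

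$$c(w)=\Big(\max_{\mu\in\mathcal G}(w^TF+l)\mu-\max_{\mu\in\mathcal G_E}w^TF\mu\Big)^q+\frac\lambda2\|w\|^2,\qquad q\in\{1,2\},\ \lambda\ge0.\tag{2}$$

### 3.2. What the capacity controls

**Proposition 1.**

1. With probability at least $1-\delta$, every consistent $w$ has error at most $(\ln|\Pi|+\ln(1/\delta))/M$.
2. The loss (2) takes at most $|\Pi_E|$ different values at its local minima.
3. Given a list of policies containing $\Pi$, consistency is decided by one linear program per policy. Given a list of policies of the restricted MDP containing $\Pi_E$, the loss is minimized by one convex program per policy.

**Proof.** A policy with error above $\epsilon$ agrees with the data with probability at most $e^{-\epsilon M}$. A union bound gives (1).

For a policy $\pi$ of the restricted MDP, let $c_\pi$ be (2) with the second maximum replaced by the value of $\pi$. The term in parentheses is then convex and nonnegative, so $c_\pi$ is convex. Moreover, $c_\pi\ge c$ and $c=\min_{\pi\in\Pi_E}c_\pi$. A local minimum of $c$ at which $c=c_\pi$ is therefore a global minimum of $c_\pi$. This proves (2) and the second part of (3).

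Finally, $\pi_w=\pi$ holds exactly when every action has nonpositive advantage over $\pi$, with strict inequality for the actions that precede $\pi(s)$. These conditions are linear in $w$. □

## 4. A road with three lanes

We first show that a small amount of ordinary noise can produce the largest possible capacity.

The states are pairs $(t,i)$, where $t\in\{0,\dots,n\}$ is the distance to the end of a road and $i\in\{1,2,3\}$ is a lane. At $(t,i)$ with $t\ge1$, the agent selects one of the two other lanes. It advances to that lane with probability $p_t$, and otherwise advances in lane $i$. From distance zero it enters an absorbing state. The two features are the indicators of $(0,1)$ and $(0,2)$. There are $S=3n+4$ states.

**Theorem 1.** For any $p_1,\dots,p_n\in(1/2,1)$ and any $\gamma$, this MDP has $|\Pi|\ge3\cdot2^n$ and VC dimension at least $n/2$.

**Proof.** Consider the three values at distance $t$ up to a common additive constant. Suppose that their order from best to worst is $(i,j,l)$, with gaps $a=V(t,i)-V(t,j)>0$ and $b=V(t,j)-V(t,l)>0$. At distance $t+1$, lane $i$ aims for $j$ and the other lanes aim for $i$. With $p=p_{t+1}$, this gives

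$$V(t+1,j)-V(t+1,i)=\gamma(2p-1)a,\qquad V(t+1,j)-V(t+1,l)=\gamma(1-p)b.$$

Both coefficients are positive. Hence the cone of values with order $(i,j,l)$ is mapped onto the whole cone in which $j$ is strictly best. That cone contains the cones with orders $(j,i,l)$ and $(j,l,i)$.

At distance zero the values $(w_1,w_2,0)$ are arbitrary up to a constant. Taking preimages, we see that every sequence of orders obeying

$$(i,j,l)\to(j,i,l)\quad\text{or}\quad(i,j,l)\to(j,l,i)$$

occurs for some $w$. The optimal actions at distance $t+1$ reveal the order at distance $t$, so there are at least $6\cdot2^{n-1}$ policies.

In two steps, an order can return to itself or be reversed. We can therefore choose freely between $(1,2,3)$ and $(3,2,1)$ at every even $t<n$. This shatters the corresponding states $(t+1,2)$. □

When $p=2/3$, the gaps evolve as $(a,b)\mapsto(\min(a,b),|a-b|)$, up to scale. The planner then runs Euclid's algorithm on the weights. Repeated folding of this kind is also the source of the expressive power of deep networks [20].

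## 5. Upper bounds for nearly deterministic dynamics

### 5.1. Assumptions

The *noise rank* of an MDP is the smallest rank of $T-\beta D$, where $\beta\in[0,1]$ and $D$ is a zero–one matrix with at most one nonzero entry per row.

A deterministic MDP has noise rank zero. Adding a restart with a fixed probability gives noise rank at most one. The noise rank is at most $m$ if only $m$ state–action pairs have random outcomes, or if $T$ itself has rank $m$. Deleting actions cannot increase it, so the bounds below also apply to $\Pi_E$.

### 5.2. A bound in terms of the noise rank

**Theorem 2.** An MDP with $k$ features and noise rank $m$ has capacity $O((k+m)\log^2S)$, uniformly in $\gamma$. For rational data, with $\beta$ and $D$ given, a list containing $\Pi$ can be computed in time $2^{O((k+m)\log^2S)}$ times a polynomial in the input size.

**Proof.** Write the rows of $T-\beta D$ as $\sum_{i=1}^m\phi_i(s,a)\psi_i$, where $\psi_i\in\mathbb R^S$. Given $w$, put $y_i=\psi_i\cdot V_w$. Equation (1) becomes

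$$Q_w(s,a)=w\cdot f(s,a)+\gamma\,y\cdot\phi(s,a)+\bar\gamma\,(DV_w)(s,a),\qquad\bar\gamma=\gamma\beta.$$

This is the Bellman equation of a deterministic MDP with discount $\bar\gamma$ and weights $z=(w,y)$, in which the zero rows of $D$ lead to an extra absorbing state. By uniqueness, both MDPs have the same $Q$-values. It suffices to count the policies of the deterministic MDP over all $z\in\mathbb R^{k+m}$.

Let $n=S+1$. Let $G_t(s,s')$ be the largest discounted reward of a walk of exactly $t$ steps from $s$ to $s'$, or $-\infty$ if there is none. Then $G_1$ is a maximum over actions, and

$$G_t(s,s')=\max_u\big[G_{\lfloor t/2\rfloor}(s,u)+\bar\gamma^{\lfloor t/2\rfloor}G_{\lceil t/2\rceil}(u,s')\big].$$

An optimal stationary policy follows a path and then repeats a cycle. Therefore

$$V(s)=\max_{u,\ 0\le t<n,\ 1\le t'\le n}\Big[G_t(s,u)+\frac{\bar\gamma^t\,G_{t'}(u,u)}{1-\bar\gamma^{t'}}\Big].$$

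We can thus compute all $G_t$ with $t\le n$, then $V$, and then the optimal actions, in $\lceil\log_2n\rceil+3$ rounds. Each round takes $S^{O(1)}$ maxima, each over $S^{O(1)}$ linear combinations of $z$ and earlier results.

We maintain a partition of $\mathbb R^{k+m}$ such that all results obtained so far are linear in $z$ on each cell. Within a cell, the outcome of the next round is determined by the signs of $S^{O(1)}$ linear forms. A family of $L$ linear forms on $\mathbb R^{k+m}$ has at most $(2L+1)^{k+m}$ sign patterns, zeros included. Each round therefore multiplies the number of cells by at most $S^{O(k+m)}$. The policy is constant on each final cell, which proves the bound.

The nonempty cells can be enumerated by adding the forms one at a time and solving linear programs. □

### 5.3. Actions that succeed or have no effect

A common model lets an action fail by leaving the state unchanged. Its noise rank may be close to $S$, but its capacity is still small.

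**Theorem 3.** Suppose that

$$T(s,a,\cdot)=\beta(s,a)\,\delta_{\sigma(s,a)}+\beta'(s,a)\,\delta_s+E(s,a,\cdot),$$

where $\sigma(s,a)$ is a state, $\delta_s$ is the point mass at $s$, $\beta,\beta'\ge0$, $\beta+\beta'\le1$, and $E$ has rank $m$. Then the capacity is $O((k+m)\log^3S)$.

**Proof.** Absorb $E$ into weights $z\in\mathbb R^{k+m}$ as before. Dividing $Q(s,a)-V(s)$ by $1-\gamma\beta'(s,a)$ gives an equation with the same maximizing actions,

$$V(s)=\max_a\big[\ell_{s,a}(z)+g_{s,a}V(\sigma(s,a))\big],$$

where $\ell_{s,a}$ is linear and $0\le g_{s,a}<1$.

By composition, a walk $P$ defines a line $v\mapsto\ell_P(z)+g_Pv$, whose slope does not depend on $z$. For fixed $z$, consider the upper envelope of these lines over the walks of length $t$ from $s$ to $s'$. It is convex and nondecreasing. Numbers of pieces at most add when such functions are composed or maximized. Halving the walk shows that there are at most $A(2S)^j$ pieces when $t\le2^j$. This is the count underlying Nelson's algorithm [16].

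On each cell we now maintain, for every $s,s',t$ treated so far, a list with one walk for each piece. In the next round the candidates are the concatenations of listed walks, of which there are $2^{O(\log^2S)}$. Which candidates contribute a piece is determined by comparing parallel lines and, for triples with distinct slopes, comparing the middle line with the crossing point of the other two. These comparisons are signs of $2^{O(\log^2S)}$ linear forms in $z$. After $O(\log S)$ rounds all lengths $t\le S$ are treated, and there are $2^{O((k+m)\log^3S)}$ cells.

Every walk from $s$ to $s'$ satisfies $V(s)\ge\ell_P+g_PV(s')$, with equality along an optimal policy. The path and the cycle followed by that policy can thus be replaced by listed walks that preserve equality. Hence $V(s)$ is the maximum of $\ell_P+g_P\ell_C/(1-g_C)$, over listed or empty walks $P$ from $s$ and listed closed walks $C$ at the end of $P$. Two more rounds of comparisons determine $V$ and the policy. □

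Theorems 1 and 3 locate a boundary. With one possible successor other than the current state, the capacity is polylogarithmic in $S$ for fixed $k$. With two, it can be linear.

## 6. Matching lower bounds

### 6.1. Reading the digits of a weight

**Lemma 1.** For every $h\ge1$ there is a layered deterministic graph, called a *reader*, with at most $16^h$ decision states, two actions per state and all paths of equal length. Each action has a score that is affine in a parameter $\theta$. There are a number $\Theta$ and a linear map $x\mapsto\theta_x$ on $\{0,1\}^{h^2}$, with $I_x=[\theta_x,\theta_x+1]\subset[0,\Theta]$, such that:

1. For $\theta\in I_x$, one path $P_x$ has a total score exceeding that of every other path by at least one.
2. Every action on $P_x$ is a bit of $x$, whose index depends only on the depth. The actions at $h^2$ fixed depths, called the *readout* of a path, spell $x$ on $P_x$.

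All coefficients are integers with $O(h^3)$ bits.

**Proof.** Let $B=2^h$, and split $x$ into digits $X_0,\dots,X_{h-1}\in\{0,\dots,B-1\}$. Put

$$\omega_j=(4B)^{h-j},\qquad\theta_x=\sum_jX_j\omega_j,\qquad\Theta=B\omega_0.$$

For $\theta\in I_x$, downward induction on $j$ gives

$$0\le\theta-\sum_{i\le j}X_i\omega_i\le\omega_j/4.\tag{3}$$

The graph consists of blocks $c=1,\dots,2^h-1$. The *level* of $c$ is the exponent of the largest power of two dividing $c$. In block $c$, a digit $d_c$ is chosen by $h$ binary actions. A state records the block, the bits chosen so far in it, and the sum $p_c=\sum_{e<c}d_e<4^h$. There are at most $2^h\cdot2^h\cdot4^h$ states. The readout consists of the actions in blocks $1,2,4,\dots,2^{h-1}$.

Call a path *correct at level $j$* if $d_c=X_j$ in all blocks of that level. Let $P_x$ be the path that is correct at every level. Define

$$J_j=\sum_{c\text{ of level }j}\Big[2\theta\omega_jd_c-\omega_j^2d_c^2-2\omega_j\sum_{i<j}\omega_i\big(d_{c+2^i}\,p_{c+2^i}-d_{c-2^i}\,p_{c-2^i}\big)\Big].$$

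Each term involves a single block, so it can be assigned to the last action of that block.

Suppose that a path is correct at all levels below $j$, and let $c$ have level $j$. For $i<j$, the blocks $c\pm2^i$ have level $i$. The blocks between them, other than $c$, have smaller levels. Hence

$$d_{c+2^i}\,p_{c+2^i}-d_{c-2^i}\,p_{c-2^i}=X_id_c+\text{const},$$

where the constant is the same for all such paths. On these paths,

$$J_j=\text{const}-\sum_{c\text{ of level }j}\Big(\theta-\sum_{i<j}X_i\omega_i-d_c\omega_j\Big)^2.$$

By (3), a square is at most $\omega_j^2/16$ if $d_c=X_j$, and at least $9\omega_j^2/16$ otherwise. If $j$ is the lowest level at which a path is incorrect, the path therefore ties with $P_x$ in $J_0,\dots,J_{j-1}$ and loses at least two in $J_j$.

Let $G=2^{O(h^2)}$ be an integer bounding every $|J_j|$ for $\theta\in[0,\Theta]$, and let $K=2G+1$. Use the score $\sum_jK^{h-1-j}J_j$. The levels above $j$ can make up at most $K^{h-1-j}$ of a deficit of at least $2K^{h-1-j}$. □

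### 6.2. Using noise as a feature

Fix $k\ge2$ and $m\ge0$, and write $w=(w_0,\dots,w_{k-1})$. Let $\beta=1$ if $m=0$ and $\beta=1/2$ otherwise, and put $\bar\gamma=\gamma\beta$. Every action has a nominal successor, reached with probability $\beta$. Unless stated otherwise, the remaining probability goes to an absorbing state $\bot$ with one action and zero features.

There will be

$$L=k-1+\max\{0,\lfloor(m-1)/2\rfloor\}\ge(k+m)/4$$

*stages*. Stage $j$ has a parameter $z_j(w)$, with $z_j=w_j$ for $1\le j<k$. Its reader is the graph of Lemma 1, with each score $a+b\theta$ replaced by $aw_0+bz_j$.

**Probes.** Choose at most three stages and a function

$$g=w_0\cdot(\text{an affine function of their readouts})+(\text{a constant})\cdot z_j,$$

where $j$ is the first chosen stage. Build two disjoint chains, with entry states $u$ and $v$. Each runs copies of the chosen readers in succession and ends in $\bot$.

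In the chain from $u$, add scores that sum to $\eta g$ along every path. This is possible because readouts are actions at fixed depths. Take $\eta>0$ so small that, when $w_0=1$, the quantity $\eta g$ varies by less than one between paths. In both chains, give an action at depth $t$ a reward equal to its score times $\kappa\bar\gamma^{-t}$, where $\kappa>0$ is a scale of our choice. Put

$$\varepsilon=\kappa\eta,\qquad\Delta(w)=\big(V_w(u)-V_w(v)\big)/\varepsilon.$$

The probe has two properties.

- **(P1)** For every $w$, $\Delta(w)$ is at least the value of $g$ on any choice of best paths of the readers. Indeed, those paths are optimal from $v$ and can be followed from $u$.
- **(P2)** If $w_0=1$ and each parameter involved lies in an interval $I_x$, the corresponding paths $P_x$ are uniquely optimal in both chains, and $\Delta$ equals $g$ on those paths. By continuity this remains true near $w$.

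**Stages without a feature.** For $j=k,\dots,L$ in turn, build a probe on stage $j-1$ with

$$g=\Theta\,(z_{j-1}-w_0\theta_x),\tag{4}$$

where $x$ denotes the readout. Let $u_j,v_j,\varepsilon_j$ be its data, and define $z_j$ to be its function $\Delta$.

No feature has weight $z_j$, so the readers of stage $j$ obtain it from the dynamics. Suppose an action should receive the reward term $bz_j$. We split its non-nominal probability of $1/2$ as

$$\tfrac14\ \text{ to }\bot,\qquad\tfrac18+\frac b{\gamma\varepsilon_j}\ \text{ to }u_j,\qquad\tfrac18-\frac b{\gamma\varepsilon_j}\ \text{ to }v_j.$$

We do this for every action of these readers, including those with $b=0$. The scale $\kappa$ of each probe is chosen small enough to make the probabilities nonnegative.

The split adds $bz_j+\gamma(V_w(u_j)+V_w(v_j))/8$ to the $Q$-value. The second term is the same for all actions of the reader. It contributes equally to every path of both chains of a probe, so (P1) and (P2) still hold.

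Readers of stage $j$ exit only to stage $j-1$ or to $\bot$, so the definition is not circular. For $m\ge1$, the rows of $T-\beta D$ lie in the span of $\delta_\bot$ and the $\delta_{u_j},\delta_{v_j}$. The noise rank is therefore at most $m$. For $m=0$ the MDP is deterministic.

**Encoding.** Let $N=Lh^2$, and split $x\in\{0,1\}^N$ into strings $x^1,\dots,x^L$. Call the $k-1$ stages $1,\dots,k-2$ and $L$ *terminal*. Set $z_j=\theta_{x^j}$ for the terminal stages, and

$$z_{j-1}=\theta_{x^{j-1}}+z_j/\Theta\qquad(j=L,L-1,\dots,k).$$

Every $z_j$ lies in $I_{x^j}$. By (P2) and (4), the weights $w(x)=(1,z_1,\dots,z_{k-1})$ produce exactly these parameters. Under $w(x)$, every reader of stage $j$ thus follows $P_{x^j}$.

### 6.3. Examples and local minima

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, $m\ge0$, $S\ge(k+m)/c_0$ and $\gamma\in(0,1)$. For some

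$$N\ge c_0(k+m)\log^2\frac S{k+m},$$

each statement below holds for an MDP with $S$ states, at most two actions per state, $k$ features and noise rank at most $m$.

1. Some $N$ states are shattered.
2. For every $M$ there is an initial distribution under which every learner has expected error at least $\min\{1/4,N/(32M)\}$ against some expert in $\Pi$. Here $H=1$ if $m=0$, and $H$ is arbitrary, possibly infinite, if $m\ge1$.
3. In the setting of (2), with one more feature, there are an expert whose rewards lie in $[-1,1]$ and a rule selecting consistent weights whose expected loss of value is at least $\min\{1/2,N/(16M)\}$. The selected weights are global minimizers of (2) with $\lambda=0$.
4. For a suitable set of examples, the loss (2) with $q=1$ and $\lambda=0$ has at least $2^N$ strict local minima, all with different values.

**Proof.** Each construction uses $O(N)$ probes, and thus $O(Lh^216^h)$ states. Choose the largest $h$ that fits, and pad with unreachable states. Then $h=\Omega(\log(S/(k+m)))$, which gives the bound on $N=Lh^2$.

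*Part 1.* For each bit $i$, build a probe with $g=w_0(x_i-1/2)$. Add a state $s_i$ with zero features, whose actions $0$ and $1$ have nominal successors $v$ and $u$. By (P2), the unique optimal action at $s_i$ under $w(x)$ is $x_i$.

*Part 2.* Let $\rho=\min\{1,N/(8M)\}$. Start at a uniformly chosen $s_i$ with probability $\rho$, and at $\bot$ otherwise. Draw $x$ uniformly, and let the expert be $\pi_{w(x)}$.

Every action that the expert takes outside $\bot$ is a bit of $x$, whose index is determined by the state. The transition probabilities do not depend on $x$. Given the data, the bits not revealed in this way are therefore uniform.

If $m\ge1$, every step enters $\bot$ with probability at least $1/4$. A trajectory from $s_i$ then reveals at most four bits on average. The same is true if $H=1$. The expected number of revealed bits is at most $4\rho M\le N/2$. The expected error on the first action alone is thus at least $\rho/4$.

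*Part 3.* Add a feature that equals one on action $0$ at the states $s_i$ and zero elsewhere. Let the true weights be $(t\,w(0),1)$, with $t>0$ small enough to bound the rewards. The expert reveals only zeros.

Let $x_i=1$ exactly for the unrevealed bits, and select $(w(x),0)$. Each observed passage through a reader is an initial part of the path selected by $w(x)$. Every demonstrated action is therefore uniquely optimal. At each unrevealed $s_i$, the learned policy takes action $1$ and loses at least one. Its expected loss is at least $\rho/2$.

Finally, scale the selected weights until every deleted action has $V-Q\ge1$. The bonus $l$ then cannot increase the optimal value, so the loss (2) is zero.

*Part 4.* For each terminal stage $j$, build a probe with $g=z_j-w_0\theta_{x^j}$, where $x^j$ is the readout, and let $r_j(w)=\bar\gamma(V_w(u)-V_w(v))$. Add two states. In the first, the demonstrated action leads to $v$, and the other action leads to $u$ with reward $-w_0$. In the second, exchange $u$ and $v$.

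Add one more state whose actions both lead to $\bot$. Its undemonstrated action has reward $w_0/2+\xi\cdot w$, where $\xi$ is chosen below. All demonstrated actions have reward zero. Let $\alpha$ be uniform on these $2k-1$ states, and let them be the only examples. Then

$$(2k-1)\,c(w)=\big(1+\tfrac{w_0}2+\xi\cdot w\big)_++\sum_{j\text{ terminal}}\big[(1-w_0+r_j)_++(1-w_0-r_j)_+\big].$$

By (P2) and (4), the numbers $\tau=w_0-1$ and $r_j$ form an affine coordinate system near $w(x)$, centered at $w(x)$. For $\xi=0$, the right side exceeds its value at the center by

$$\tau/2+\sum_j\big[(r_j-\tau)_++(-r_j-\tau)_+\big].$$

This is at least $\tau/2$ if $\tau>0$, at least $3|\tau|/2$ if $\tau<0$, and equal to $\sum_j|r_j|$ if $\tau=0$. Being continuous and positively homogeneous, it is at least a positive multiple of $\|w-w(x)\|$. All $2^N$ points $w(x)$ thus remain strict local minima for small $\xi$. A generic small $\xi$ makes their values distinct. □

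For $k+m\le S^{0.9}$, these bounds match Theorem 2 and Proposition 1. Taking $k=2$ and $m$ proportional to $S$ gives $N=\Omega(S)$. The exponential bound on local minima in [6, Theorem 4] is therefore tight up to a constant in the exponent, even with two features. With three features, an exact minimizer of the unregularized loss can lose a constant amount of value until $M$ is of order $S$.

### 6.4. Computational cost

By the sparsification lemma [12], the exponential time hypothesis (ETH) implies that, for some constants $c_1,C>0$, satisfiability of 3-CNF formulas with $n$ variables and at most $Cn$ clauses cannot be decided in time $O(2^{c_1n})$.

**Theorem 5.** Fix a rational $\gamma$, and consider deciding whether given examples admit consistent weights.

1. The problem is NP-complete with two features and two actions. Under ETH, it cannot be solved in time $2^{o(S)}$ times a polynomial in the input size.
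2. Under ETH, there is $c_2>0$ such that, for every fixed $k\ge2$ and $m\ge0$, it cannot be solved in time $2^{c_2(k+m)\log^2S}$ times a polynomial on MDPs of noise rank at most $m$, even with $\beta$ and $D$ given.

**Proof.** Membership in NP follows from Proposition 1 by guessing the policy.

Given a formula with $n\le Lh^2$ variables, identify the variables with readout bits. For each clause, build a probe on the stages containing its variables, with

$$g=w_0\big(\tfrac12-\text{the number of true literals}\big).$$

Add a state whose actions $0$ and $1$ lead to $v$ and $u$, and demonstrate action $0$. Add one more state whose actions lead to $\bot$ with rewards $0$ and $w_0$, and demonstrate action $1$. Ties are broken in favor of action $0$, so this last example forces $w_0>0$.

If $x$ satisfies the formula, then $w(x)$ is consistent by (P2). Conversely, let $w$ be consistent, and fix one best path for each stage. Their readouts define an assignment. For every clause, (P1) gives $g\le\Delta(w)\le0$, so the clause has a true literal.

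The MDP has $O((L+\text{number of clauses})\,16^h)$ states. The bit length of the scales increases by an additive $2^{O(h)}$ per stage. The construction therefore takes time polynomial in $2^h$, $L$ and the size of the formula.

For (1), take $k=2$, $h=1$ and $L=n$. For (2), take $h=\lceil\sqrt{n/L}\rceil$. With at most $Cn$ clauses, $\log_2S\le(4+o(1))h$, and so $(k+m)\log_2^2S\le(64+o(1))n$. The input has size $2^{o(n)}$. □

Theorem 2 and Proposition 1 give an algorithm that matches (2) up to the constant in the exponent.

## 7. Perturbed features

The three-lane road has a large capacity for all success probabilities between $1/2$ and $1$. Perturbing the features has a different effect. We use the bounded-density model of smoothed analysis. The proof adapts the isolation arguments used for binary optimization [4,15], where polynomial bounds for several objectives are known [7].

**Theorem 6.** Fix any dynamics. Let the numbers $f_i(s,a)\in[-1,1]$ be independent, with densities at most $\varphi$. For a fixed nonempty set $Z$ of states, let $\Pi|_Z$ be the set of restrictions to $Z$ of the policies in $\Pi$. Then

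$$\mathbb E\,\big|\Pi|_Z\big|\le7k\Big(\frac{4k\varphi A|Z|}{1-\gamma}\Big)^{k-1}.$$

**Proof.** Let $\rho=1/(\varphi A|Z|)$ and $\eta=\rho(1-\gamma)/(2k)$. Cover the surface $\|w\|_\infty=1$, to within $\eta$ in each coordinate, by at most $2k\lceil1/\eta\rceil^{k-1}$ points of that surface. For a point $v$ of this grid, let

$$\mathcal N(v)=\{(s,a):s\in Z,\ a\ne\pi_v(s),\ V_v(s)-Q_v(s,a)\le\rho\}.$$

If $\|w-v\|_\infty\le\eta$, then $\|Q_w-Q_v\|_\infty\le\rho/2$. On $Z$, the policy $\pi_w$ is therefore obtained from $\pi_v$ by switching to a subset of $\mathcal N(v)$. Positive scaling does not change $\pi_w$. Counting $w=0$ separately, we get

$$\big|\Pi|_Z\big|\le1+\sum_v2^{|\mathcal N(v)|}.\tag{5}$$

Fix a set $J$ of pairs. If $J$ contains all the actions of some state, it cannot be contained in $\mathcal N(v)$. Otherwise, let $V'$ be the optimal value under $v$ after deleting $J$. It does not depend on the features of the pairs in $J$.

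If $J\subset\mathcal N(v)$, then $\pi_v$ avoids $J$, so $V_v=V'$. Each reward $v\cdot f(s,a)$ with $(s,a)\in J$ must then lie in an interval of length $\rho$ determined by $V'$. These rewards are independent of each other and of $V'$. Their densities are at most $\varphi$, because some coordinate of $v$ is $\pm1$. Hence

$$\mathbb E\,2^{|\mathcal N(v)|}=\sum_J\Pr\big(J\subset\mathcal N(v)\big)\le(1+\varphi\rho)^{A|Z|}\le e.$$

Substituting into (5), with $\lceil1/\eta\rceil\le2/\eta$, proves the bound. □

When $Z$ is the whole state space, the proof constructs a list containing $\Pi$ by solving one MDP per grid point. For fixed $k$, a consistent reward can thus be found with an expected number of linear programs that is polynomial in $S$, $\varphi$ and $1/(1-\gamma)$. The same argument applies to the restricted MDP of any examples fixed before the perturbation. In that case the loss (2) has polynomially many local minimum values in expectation, and it can be minimized globally by as many convex programs as there are listed policies.

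For single-step examples, the dependence on $S$ disappears.

**Corollary.** In the setting of Theorem 6, let $H=1$. A number of examples

$$M=O\Big(\frac1\epsilon\Big[k\log\frac{4k\varphi A}{(1-\gamma)\epsilon}+\log\frac1\delta\Big]\Big)$$

suffices for the following. With probability at least $1-\delta$ over the features and the sampled states, for every expert in $\Pi$, every consistent reward has error at most $\epsilon$.

**Proof.** We use the double-sample bound [5]. For a family of sets and $M\ge8/\epsilon$, the probability that a sample of size $M$ misses some member of mass above $\epsilon$ is at most $2\,\mathbb E\min\{1,K2^{-\epsilon M/2}\}$. Here $K$ is the number of traces of the family on a sample $Z$ of size $2M$.

For the disagreement sets of pairs of policies in $\Pi$, we have $K\le|\Pi|_Z|^2$. Since $\min\{1,x^2\}\le x$, averaging over the features bounds the failure probability by

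$$14k\Big(\frac{8k\varphi AM}{1-\gamma}\Big)^{k-1}2^{-\epsilon M/4}.$$

This is at most $\delta$ for the stated $M$. □

## 8. Discussion

Bootstrapping was proposed for stochastic systems, where empirical feature counts are noisy [6]. Our results show that stochastic dynamics is also what can make bootstrapping overfit. The values of unobserved states enter the Bellman equation as additional weights. Theorem 2 treats them as free parameters, and Theorem 4 shows that this loses only a constant factor.

The lower bounds on predicting actions use very small differences between action values. They do not contradict the guarantee of [1], since a wrong action can be almost optimal. Part 3 of Theorem 4 shows why the capacity still matters for value. A *fitted* reward can use tiny differences to memorize the examples, while its mistakes are expensive under the *true* reward. That statement concerns some minimizer of the unregularized loss, and not every learner.

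For deterministic dynamics, our lower bounds use isolated state–action examples. A complete deterministic trajectory is more informative, because its feature count is known exactly. With noise of rank one, the statistical lower bound already holds for complete trajectories.

## 9. Conclusion and future work

We determined how much a planner can express with a few reward features. For nearly deterministic systems, the quantity $(k+m)\log^2S$ governs the number of examples, the number of local minima and, under ETH, the running time. In general systems, predicting actions from two features can require as many examples as learning a table. Random perturbation of all the features removes this worst case.

Three questions remain open. Our bounds do not match when $k+m$ is both $S^{1-o(1)}$ and $o(S)$. We do not know whether the third logarithm in Theorem 3 is necessary. Finally, the capacity of the gridworlds and racetracks of [6], which have region indicators as features and noise in every state, is not determined by these results.
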